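# Recovery of generic low rank signals under unknown affine motion from one projection per frame

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a rank $r$ series of images in $\mathbb R^p$, $p\ge2$, in which every frame undergoes its own unknown affine motion and is then observed along one radial line in Fourier space. There are no navigators. The basis images, the temporal subspace and the view directions are all unknown. Our main result is that, for noiseless data and generic parameters, these unknowns cost no extra frames at moderate resolution. If $B\ge 2r+\binom{p+2}{2}+4$, then the view directions, the temporal subspace and all image moments up to order $B$ are determined, up to one global affine map, if and only if there are at least $r\binom{B+p-1}{p-1}$ frames. The same number is needed when the motion and the subspace are given. We also give a two-step algorithm that uses only linear algebra and, for fixed $p$, polynomially many arithmetic operations. Its first step needs $O(r^{p(p+2)})$ frames. It allows any analytic temporal behavior, provided the basis images, sampling times and view directions are generic.

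Low rank, subspace learning, radial MRI, motion, tomography with unknown view angles

## I. INTRODUCTION

Low rank models allow a series of MR images to be recovered from a small part of the Fourier samples of each frame [2]. The usual procedure has two steps. The temporal subspace is read off from navigators, which are samples common to all frames, and the basis images are then found from a linear system. Biswas, Dasgupta, Mudumbai and Jacob [1] gave sampling conditions under which this succeeds. They also pointed out that the non-convex alternatives, which can use ordinary radial acquisitions, come without guarantees.

The two-step procedure assumes that the subject keeps still, or that its motion is itself of low rank. If the subject turns or shifts, a navigator samples a different part of the spectrum of the anatomy in each frame. The series is then of low rank only after the motion has been undone, while the motion is hard to estimate because the contrast keeps changing. Practical methods alternate between the two tasks [3]. The same circularity arises in electron microscopy, where a flexible molecule is seen in a new conformation and from an unknown direction in every image [4].

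In this paper we resolve this circularity for affine motion in the extreme case of one radial line per frame. All results are for noiseless data and generic basis images. For generic temporal coefficients and view directions, we show that the number of frames needed to determine the temporal subspace and the observable part of the motion is of order $r^p$. In the plane it is $2r^2+O(r)$. Beyond this point, the exact number of frames needed for a given resolution is the same as for a known subspace and a motionless subject. We then give an explicit algorithm that needs no initial guess and no continuity of the motion. It applies to any analytic temporal behavior at generic times and directions. The number of frames it needs is polynomial in $r$, but well above the identifiability threshold.

We now relate these results to earlier work. Guarantees for column-wise low rank sensing assume known measurement matrices, either with common rows [1] or independent and Gaussian [5]. Iskender, Klasky and Bresler [6] treat one projection per frame at known angles. They analyze the two linear problems obtained by freezing either factor, whose unique solvability is necessary for uniqueness. Covariance methods in microscopy [7], [8] also take the directions as known. Unknown directions have been treated for a single fixed object using moments [9], [10]. The closest result to ours is the uniqueness theorem of Basu and Bresler [11] for a fixed planar object. Guarantees based on averaging over random poses concern one object or a finite mixture [12], [13]. To our knowledge, no uniqueness theorem or provable algorithm was available for unknown directions when the object ranges over an unknown subspace.

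Several of our tools are borrowed. The polynomial structure of projection moments is the Helgason–Ludwig condition [14]. We remove shifts with polyspectra [15], whose Taylor coefficients are the seminvariants of classical invariant theory. The description of their leading terms is also classical [16]. Products and quotients of spaces of evaluated polynomials are used for computing on curves [17] and for attacking cryptosystems based on algebraic codes [18]. One step in Appendix A.B adapts the cross relations of blind channel identification [19].

## II. PRELIMINARIES AND OBJECTIVE

Fix the spatial dimension $p\ge2$. Implied constants depend only on $p$. The $N$ motion-free frames are

$$f_j=\sum_{a=1}^r Q_{aj}\,u_a,\qquad \mathbf Q=[\mathbf q_1\ \cdots\ \mathbf q_N]\in\mathbb C^{r\times N}. \tag{1}$$

Frame $j$ is transported, as a density, by an invertible map $x\mapsto \mathbf M_jx+\mathbf v_j$. Its Fourier transform is then recorded along a line with direction $\boldsymbol\omega_j$. The measurement is

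$$\rho\mapsto\int f_j(x)\,e^{-\mathrm i\rho(\boldsymbol\xi_j\cdot x+\tau_j)}\,dx,\qquad \boldsymbol\xi_j=\mathbf M_j^T\boldsymbol\omega_j,\quad \tau_j=\boldsymbol\omega_j\cdot\mathbf v_j. \tag{2}$$

Its inverse Fourier transform is the *projection* of frame $j$. We call $(\boldsymbol\xi_j,\tau_j)$ the *pose*. It is the only part of the motion that affects the data. The triples $(\mathbf q_j,\boldsymbol\xi_j,\tau_j)$ are the *frame parameters*.

### A. Signal Model & Assumptions

**Standing Assumption:**

1) The basis images $u_a$ are complex valued, integrable and compactly supported.
2) We have $\mathbf q_j=\mathbf q(t_j)$, where $\mathbf q:\Omega\to\mathbb C^r$ is real analytic on a connected open subset of a Euclidean space and has linearly independent components.
3) The poses lie in $(\mathbb R^p\setminus\{0\})\times\mathbb R$.

Only $p$ and $r$ are known. Item 2 covers harmonics and exponential decays. It also covers *unconstrained coefficients*, for which $\Omega=\mathbb C^r$ and $\mathbf q$ is the identity.

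The derivatives of (2) at $\rho=0$ give the moments $y_{dj}=\int f_j(x)(\boldsymbol\xi_j\cdot x+\tau_j)^d\,dx$. Define

$$\mu_d(q,\xi)=\sum_{a=1}^r q_a\,\mu_{d,a}(\xi),\qquad \mu_{d,a}(\xi)=\int u_a(x)(\xi\cdot x)^d\,dx. \tag{3}$$

Each $\mu_{d,a}$ belongs to the space $A_d$ of forms of degree $d$ in $\xi$, which has dimension

$$n_d=\binom{d+p-1}{p-1}.$$

The binomial theorem gives

$$y_{dj}=\sum_{i=0}^d\binom di\tau_j^{d-i}\mu_i(\mathbf q_j,\boldsymbol\xi_j). \tag{4}$$

Every finite list of such forms arises from smooth images supported in any given ball. Genericity of the images always refers to finitely many of the $\mu_d$.

The data do not change if we mix the basis images and change spatial coordinates, while replacing the frame parameters by

$$(\mathbf G\mathbf q_j,\ \mathbf M\boldsymbol\xi_j,\ \tau_j+\mathbf v\cdot\boldsymbol\xi_j). \tag{5}$$

Here $\mathbf G\in GL_r(\mathbb C)$, $\mathbf M\in GL_p(\mathbb R)$ and $\mathbf v\in\mathbb R^p$ are common to all frames. Parameters related in this way are *equivalent*. A *competitor* is any choice of $r$ basis images and $N$ frame parameters that produces the observed data. Competitors need not be generic.

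### B. Two-step recovery scheme

Step 1 finds the frame parameters up to equivalence. Step 2 finds $\mu_0,\dots,\mu_B$ from (4), which is now linear. This gives all moments of order at most $B$ of every $f_j$, and hence its orthogonal polynomial expansion to degree $B$ on any ball containing its support. Thus $B$ measures spatial resolution.

### C. Numerical Algorithm

Vectors in $\mathbb C^N$ are multiplied entrywise. For subspaces $\mathcal U,\mathcal V\subseteq\mathbb C^N$, let $\mathcal U\mathcal V$ be the span of all products, and define the quotient

$$\mathcal U:\mathcal V=\{\mathbf c\in\mathbb C^N:\ \mathbf c\,\mathcal V\subseteq\mathcal U\}.$$

Computing a quotient amounts to solving a linear system. Write $\mathbf y_d=(y_{dj})_j$.

For indeterminates $y_0,y_1,\dots$, let $Y(\rho)=\sum_d y_d\rho^d/d!$. Let $\mathcal I_{k,w}$ be the span of the coefficients of total degree $w$ in the formal power series

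$$Y(\rho_1)\cdots Y(\rho_{k-1})\,Y(-\rho_1-\dots-\rho_{k-1}). \tag{6}$$

A shift multiplies $Y(\rho)$ by $e^{\tau\rho}$ and leaves (6) unchanged. Evaluating $\mathcal I_{k,w}$ on the moments of the $N$ frames gives a subspace $\mathcal R_{k,w}\subseteq\mathbb C^N$. Set

$$k=p+2,\qquad g=(6p^5)^p\,r^{p+2}. \tag{7}$$

Items 1–4 below form Step 1, and item 5 is Step 2.

1) *Directions.* Compute $\mathcal D=\mathcal R_{k,g+1}:\mathcal R_{k,g}$. Take a real basis of $\mathcal D$ as the rows of $[\hat{\boldsymbol\xi}_1\cdots\hat{\boldsymbol\xi}_N]$.
2) *A space containing the temporal subspace.* Compute $\mathcal T=\mathcal R_{k,g}:\sum_{w\le g}\mathcal R_{k-1,w}\mathcal D^{g-w}$.
3) *Shifts.* Find $\mathbf m\in\mathcal T\mathcal D$ and $\mathbf h\in\mathcal T^2\mathcal D^3$ that solve the linear system
$$\mathbf y_0^2\mathbf y_3-3\mathbf y_0\mathbf y_1\mathbf y_2+2\mathbf y_1^3+2\mathbf m(\mathbf y_0\mathbf y_2-\mathbf y_1^2)=\mathbf y_0\mathbf h. \tag{8}$$
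Put $\hat{\boldsymbol\tau}=\mathrm{Re}\big((\mathbf y_1-\mathbf m)/\mathbf y_0\big)$ and $\mathbf z_d=\sum_i\binom di(-\hat{\boldsymbol\tau})^{d-i}\mathbf y_i$.
4) *Temporal subspace.* For $d\le g$, solve $z_{dj}=\sum_{|\alpha|=d}c_{\alpha j}\hat{\boldsymbol\xi}_j^{\alpha}$ with $\mathbf c_\alpha\in\mathcal T$. Take a basis of the span of all the $\mathbf c_\alpha$ as the rows of $\hat{\mathbf Q}$.
5) *Images.* For $d\le B$, solve $\hat\mu_d(\hat{\mathbf q}_j,\hat{\boldsymbol\xi}_j)=z_{dj}$, $j=1,\dots,N$.

## III. CONDITIONS FOR SUBSPACE AND POSE ESTIMATION (STEP 1)

We first ask how many frames determine the frame parameters, regardless of computation. Put

$$B_0=2r+\binom{p+2}{2}+4.$$

*Theorem III.1.* Suppose the standing assumption holds with unconstrained coefficients, and $N\ge r\,n_{B_0}$. For almost every choice of $\mu_0,\dots,\mu_{B_0-1}$, $\mathbf Q$ and the directions $\boldsymbol\xi_j/|\boldsymbol\xi_j|$, and for all lengths $|\boldsymbol\xi_j|$ and shifts $\tau_j$, every competitor has frame parameters equivalent to the true ones.

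All proofs are in the Appendix. Since lengths and shifts are arbitrary, the theorem includes rigid motion and tomography with unknown view angles. The next result shows that its order in $r$ is optimal.

*Theorem III.2.* Suppose the standing assumption holds with unconstrained coefficients. Let $D=\lfloor(pr-1)/(p-1)\rfloor$ and $\max(r,p+1)\le N\le r\,n_D$. For almost every choice of $\mu_0,\dots,\mu_{D-1}$ and the frame parameters, some competitor has inequivalent frame parameters.

The threshold is therefore of order $r^p$. For $p=2$ and $r\ge2$, it lies between $2r^2$ and $2r^2+11r$.

The proof of Theorem III.1 does not supply an efficient method. For the algorithm of Section II-C, define

$$N_0=\max\left\{\binom{r+k-1}{k}n_{g+2},\ \binom{r+2k-1}{2k}n_3\right\}=O\big(r^{p(p+2)}\big).$$

*Theorem III.3.* Fix any temporal model $\mathbf q(\cdot)$ as in the standing assumption, and let $N\ge N_0$. Suppose $(\mu_0,\dots,\mu_{g+1})$ lies outside a proper algebraic set, which depends only on this model and $p$. Then, for almost all $t_j$ and directions, and for all lengths and shifts, Step 1 returns frame parameters equivalent to the true ones. Given the moments $y_{dj}$, it uses $N^{O(1)}$ arithmetic operations.

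The mechanism is as follows. Each invariant in $\mathcal I_{k,g}$ is a form of degree $k$ in $\mathbf q_j$ and degree $g$ in $\boldsymbol\xi_j$. The number of invariants grows like $g^p$, while the dimension of the space of such forms grows like $r^kg^{p-1}$. We prove that the invariants eventually span this whole space. The space $\mathcal R_{k,g}$ then no longer depends on the basis images, and the quotient of two consecutive spaces consists of the linear functions of $\boldsymbol\xi_j$.

### A. Issues of conditioning

The proof of Theorem III.1 shows that, at almost every point, the only null directions of the Jacobian of (4), for $d\le B_0-3$, come from (5). We prove no quantitative noise bound. The algorithm assumes exact arithmetic and uses moments of high order, and we have not optimized the constant in (7).

## IV. CONDITIONS FOR SUBSPACE AWARE RECOVERY (STEP 2)

Once the frame parameters are known, (4) gives $N$ linear equations for the $r\,n_d$ coefficients of $\mu_d$. Together with Section III, this yields our main result.

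*Theorem IV.1.* Suppose the standing assumption holds.

- (a) If $N<r\,n_B$, some competitor has the true frame parameters but a different $\mu_B$.
- (b) Let the coefficients be unconstrained, $B\ge B_0$ and $N\ge r\,n_B$. For almost all parameters, in the sense of Theorem III.1, the data determine the frame parameters and $\mu_0,\dots,\mu_B$ up to equivalence.
- (c) Let $N\ge\max(N_0,r\,n_B)$. Under the hypotheses of Theorem III.3, for almost all $t_j$ and directions, the algorithm returns these quantities up to equivalence in $N^{O(1)}$ arithmetic operations.

### A. Measurements required for unique identifiability

Part (a) applies even to a method that is told the temporal subspace and the motion. By part (b), this information generically saves no frames once $B\ge B_0$. In the plane, exactly $r(B+1)$ lines are needed whenever $B\ge2r+10$. For example, rank $10$ and degree $255$ require $2560$ lines, with or without motion. In three dimensions the count is $r(B+1)(B+2)/2$ whenever $B\ge2r+14$. In both cases the algorithm attains the exact count once $B$ exceeds a constant multiple of $r^7$.

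### B. Rigid motion, joint sparsity and projection images

If the motion is rigid, then $|\boldsymbol\xi_j|=1$. With $\hat{\boldsymbol\xi}_j=\mathbf M\boldsymbol\xi_j$ and generic directions, the linear equations $\hat{\boldsymbol\xi}_j^T\mathbf H\hat{\boldsymbol\xi}_j=1$ have the unique symmetric solution $\mathbf H=(\mathbf M\mathbf M^T)^{-1}$. Since $\mathbf H^{1/2}\mathbf M$ is orthogonal, the spatial ambiguity reduces to one isometry.

Suppose the $u_a$ are jointly sparse, so that they are combinations of a common set of atoms. If the moment vectors of these atoms span all moments up to the order used in Theorem III.1 or III.3, that theorem applies to almost all such combinations.

Finally, a two dimensional projection image of a volume gives a measurement (2) when it is integrated along one axis. The sufficient conditions with $p=3$ therefore apply to noiseless microscopy images with unknown orientations and heterogeneity of rank $r$. We do not claim that the counts are optimal for those richer data.

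## V. CONCLUSION

A generic low rank series can be recovered from one noiseless radial line per frame, without navigators and under unknown affine motion. Above a resolution proportional to the rank, the number of frames is exactly that required when the subspace and the motion are known. With polynomially many frames, linear algebra suffices. Efficient recovery from $O(r^p)$ frames and quantitative noise bounds remain open.

## VI. APPENDIX A: PROOFS

### A. Notation and two lemmas

We use two standard facts from algebraic geometry [20].

- (F1) If a polynomial map on $\mathbb C^P$ has a differential of rank at least $R$ somewhere, then its image has dimension at least $R$. Its fibers through the points of a nonempty Zariski open set have dimension at most $P-R$.
- (F2) A rational function on an irreducible projective variety that is regular outside a closed set of codimension at least two is constant. (Its pullback to the normalization is regular everywhere.)

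Let $S=\bigoplus_kS_k$ be the polynomial ring in $q$ modulo the forms that vanish on $\mathbf q(\Omega)$. By analyticity, $S$ is a domain. It is thus the coordinate ring of an irreducible projective variety $X$, and $\dim S_1=r$.

Put $\mathcal F_{k,d}=S_k\otimes A_d$. Write $[F]=(F(\mathbf q_j,\boldsymbol\xi_j))_j\in\mathbb C^N$. We say that the frames *resolve* $(k,d)$ if $F\mapsto[F]$ is injective on $\mathcal F_{k,d}$. They then resolve all smaller pairs, as one sees by multiplying by a nonzero form. A nonzero $F$ vanishes only on a null set of times and directions. Adding frames one at a time therefore shows that $F\mapsto[F]$ has maximal rank for almost all frames.

We also record one identity. Let $L=\sum_aq_aL_a(\xi)\in\mathcal F_{1,d}$, and let $W$ be compactly supported with integrable derivatives up to order $d$. In frame $j$, the basis images $L_a(\partial)W$ give the measurement

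$$(\mathrm i\rho)^d\,L(\mathbf q_j,\boldsymbol\xi_j)\int W(x)\,e^{-\mathrm i\rho(\boldsymbol\xi_j\cdot x+\tau_j)}\,dx. \tag{9}$$

*Lemma A.1.* Let $k,g\ge1$ be arbitrary. Suppose all $\mathbf q_j\ne0$ and the frames resolve $(k,g+2)$ and $(2k,1)$. Let $T$ be the set of fractions $\phi$ of elements of $S$ such that $\phi S_{k-1}\subseteq S_k$. Then

$$[\mathcal F_{k,g+1}]:[\mathcal F_{k,g}]=[A_1],\qquad [\mathcal F_{k,g}]:[\mathcal F_{k-1,g}]=[T].$$

Elements of $T$ are homogeneous of degree one and regular at every nonzero point of the cone over $X$, so $[T]$ is well defined. Also $S_1\subseteq T$, with equality if $k=1$.

*Proof.* The inclusions $\supseteq$ are clear. Let $\mathbf c$ belong to one of the quotients. Set $e=1$ for the first and $e=0$ for the second.

Fix a nonzero $s\in S_{k-1+e}$. For each monomial $\xi^\gamma$ of degree $g$, there is $F_\gamma\in\mathcal F_{k,g+e}$ with $[F_\gamma]=\mathbf c[s\xi^\gamma]$. If $\xi_i\xi^{\gamma'}=\xi_l\xi^\gamma$, then $\xi_iF_{\gamma'}-\xi_lF_\gamma$ vanishes on all frames, and so is zero. Such exchanges connect all monomials of degree $g$. Hence the Laurent polynomial $F_s=F_\gamma/\xi^\gamma$ is independent of $\gamma$. The choices $\xi_1^g$ and $\xi_2^g$ show that it has no negative exponents. Thus $F_s\in\mathcal F_{k,e}$. Since every $\boldsymbol\xi_j\neq0$, we get $[F_s]=\mathbf c[s]$.

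For two choices $s,s'$, the form $s'F_s-sF_{s'}$ vanishes on all frames, and so is zero. Hence $\phi=F_s/s$ is independent of $s$. Since every $\mathbf q_j\ne0$, we get $\mathbf c=[\phi]$.

If $e=0$, then $\phi\in T$. If $e=1$, write $\phi=\sum_i\phi_i\xi_i$. Multiplication by $\phi_i$ preserves the finite dimensional space $S_k$, so it has an eigenvector. As $S$ is a domain, $\phi_i$ is constant. $\square$

*Lemma A.2.* Let $k=p+2$ and $g\ge(6p^5)^pr^{p+2}$. For $\mu=(\mu_0,\dots,\mu_g)$ outside a proper algebraic set:

- (i) the forms $I(\mu)$, $I\in\mathcal I_{k,g}$, span $\mathcal F_{k,g}$;
- (ii) the forms $I(\mu)\xi^\alpha$, with $I\in\mathcal I_{k-1,w}$ and $w+|\alpha|=g$, span $\mathcal F_{k-1,g}$.

*Proof.* It suffices to treat unconstrained coefficients, since other models give quotients of the same spaces. Spanning is a Zariski open condition, so we need only one example.

*Reduction to products.* For a partition $\nu=(\nu_1\ge\dots\ge\nu_k\ge0)$, put $y_\nu=\prod_iy_{\nu_i}$, and let $m_\nu$ be the monomial symmetric polynomial. The degree $w$ part of (6) is the restriction of

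$$\sum_{|\nu|=w}\frac{y_\nu}{\nu_1!\cdots\nu_k!}\,m_\nu(\rho_1,\dots,\rho_k)$$

to the hyperplane $\sum_i\rho_i=0$.

Order partitions lexicographically. If $\nu_1>\nu_2$, then $(\sum_i\rho_i)\,m_{\nu-(1,0,\dots,0)}$ equals $m_\nu$ plus smaller terms. By induction, such an $m_\nu$ agrees on the hyperplane with a combination of $m_\lambda$ having $\lambda<\nu$ and $\lambda_1=\lambda_2$. The $m_\lambda$ with $\lambda_1=\lambda_2$ are independent on the hyperplane, because the leading exponent of a nonzero symmetric multiple of $\sum_i\rho_i$ has $\nu_1>\nu_2$. Taking coordinates in this basis shows that, whenever $\lambda_1=\lambda_2$, the space $\mathcal I_{k,|\lambda|}$ contains an element

$$I_\lambda=y_\lambda+\sum_{\nu>\lambda}c_\nu y_\nu.$$

The same argument applies with $k-1$ in place of $k$.

Now replace $\mu_d$ by $\epsilon^{(k+1)^d}\mu_d$. If $\nu>\lambda$, then $\sum_i(k+1)^{\nu_i}>\sum_i(k+1)^{\lambda_i}$. After rescaling, $I_\lambda$ therefore tends to $\prod_i\mu_{\lambda_i}$ as $\epsilon\to0$. So it suffices to obtain the two spans from products whose largest index is repeated.

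*Construction.* Put $L=2\lfloor g/(6p^5r)\rfloor$ and $\Delta=rL$. Then

$$\frac{g}{6p^5}\le\Delta\le\frac{g}{3p^5},\qquad (p+1)p^3\Delta\le\frac g{2p}.$$

For each $i=1,\dots,p$ we define three groups of moments. All other moments are zero.

- *Small indices.* For $l\ne i$, $0\le\beta<L$ and $1\le a\le r$, let $e=((i-1)p+l)\Delta+r\beta+a-1$. Set $\mu_e=q_a\xi_l^\beta\xi_i^{e-\beta}$. These indices are below $p^2\Delta$.
- *Middle indices.* For $ip^3\Delta<e\le(i+1)p^3\Delta$, set $\mu_e=q_a\xi_i^e$, where $a\equiv\lfloor e/2\rfloor\pmod r$.
- *Large indices.* There are $\Delta$ consecutive integers $d$ with
$$(i+1)p^3\Delta-2\Delta<g-2d\le(i+1)p^3\Delta.$$
Consider all pairs $(\ell,b)$, where $\ell=q_a+q_{a'}$ with $a\le a'$, and $b=(b_l)_{l\ne i}$ has nonnegative integer entries with $L|b|\le g-g/p$. There are at most $r^2(6p^5r)^{p-1}\le\Delta/r$ such pairs. Assign to each its own run of $r$ consecutive values of $d$, and on that run set
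$$\mu_d=\ell\,\xi_i^{\,d-L|b|/2}\prod_{l\ne i}\xi_l^{Lb_l/2}.$$

Large indices satisfy $2d\ge g-g/(2p)$, so the exponent of $\xi_i$ is nonnegative. They also exceed $g/4$, which bounds all the other indices. No index is used twice.

Take any monomial $\xi^\gamma$ of degree $g$, any $\ell$ as above, and any $a_1,\dots,a_p\in\{1,\dots,r\}$. Choose $i$ with $\gamma_i\ge g/p$. For $l\ne i$, write $\gamma_l=Lb_l+\beta_l$ with $0\le\beta_l<L$, and let $e_l$ be the small index belonging to $(i,l,\beta_l,a_l)$. The sum of these indices is below $(p^3-2)\Delta$. Hence, for $d$ in the run assigned to $(\ell,b)$, the number

$$e_i=g-2d-\sum_{l\ne i}e_l$$

is a middle index for $i$. Along the run, $\lfloor e_i/2\rfloor$ takes every residue modulo $r$. Choose $d$ so that this residue is $a_i$. Then

$$\mu_d^2\,\mu_{e_1}\cdots\mu_{e_p}=\ell^2\,q_{a_1}\cdots q_{a_p}\,\xi^\gamma.$$

The squares $\ell^2$ span the quadratic forms in $q$, so these products span $\mathcal F_{k,g}$. Replacing $\mu_{e_i}$ by $\xi_i^{e_i}$ gives (ii). $\square$

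### B. Proof of Theorem III.1

*Proof.* Put $b=B_0-3$. Then $b\ge2r+2p+3$ and $b\ge1+\binom{p+2}2$. From $n_{d+1}-n_d\ge p-1$ and $N\ge rn_{b+3}$, we obtain

$$N\ge rn_b+p(r-1),\qquad N>r^2+p^2+p,\qquad N\ge p\binom{r+1}2. \tag{10}$$

Allow all parameters to be complex. Let $\vartheta\in\mathbb C^P$ consist of $\mu_0,\dots,\mu_b$ and the frame parameters. Let $\Psi(\vartheta)=(y_{dj})_{d\le b}$ be given by (4). The complex transformations (5) form a connected group $\Gamma$ of dimension $r^2+p^2+p$. It acts on the moments by

$$\sum_d\mu'_d(\mathbf Gq,\mathbf M\xi)\frac{\rho^d}{d!}=e^{-\rho\,\mathbf v\cdot\xi}\sum_d\mu_d(q,\xi)\frac{\rho^d}{d!},$$

and it preserves the data.

*Part 1: the kernel of the differential.* We find a point at which this kernel is tangent to the orbit of $\Gamma$. Take all $\tau_j=0$. A kernel vector satisfies, for all $d\le b$ and all $j$,

$$\dot\mu_d(\mathbf q_j,\boldsymbol\xi_j)+\mu_d(\dot{\mathbf q}_j,\boldsymbol\xi_j)+\dot{\boldsymbol\xi}_j\cdot\nabla_\xi\mu_d(\mathbf q_j,\boldsymbol\xi_j)+d\,\dot\tau_j\,\mu_{d-1}(\mathbf q_j,\boldsymbol\xi_j)=0. \tag{11}$$

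Reserve $p(r-1)$ frames, and divide the rest into $r$ clusters of size at least $n_b$. In cluster $a$, let $\mathbf q_j=\mathbf e_a$. Choose the directions there so that no nonzero form of degree at most $b$ vanishes on all of them, and so that each coordinate $\xi_i$ and the sum $\sigma=\sum_i\xi_i$ are nonzero.

We claim that, for generic $\mu$, equations (11) on cluster $a$ force

$$\dot{\mathbf q}_j=\mathbf c_a,\qquad\dot{\boldsymbol\xi}_j=\mathbf K_a\boldsymbol\xi_j,\qquad\dot\tau_j=\mathbf w_a\cdot\boldsymbol\xi_j \tag{12}$$

with constant $\mathbf c_a,\mathbf K_a,\mathbf w_a$. Each such triple gives a solution, with uniquely determined $\dot\mu_{d,a}$. By semicontinuity of rank, it suffices to find one $\mu$ with no other solutions. Take

$$\mu_0=q_a,\quad\mu_1=0,\quad\mu_{i+1}=q_a\xi_i^{i+1}\ (1\le i\le p),\quad\mu_{p+2}=q_a\sigma^{p+2}.$$

Split $p+3,\dots,p+2r$ into $r-1$ pairs $(d,d')$ with sum $2r+2p+3$. Assign one pair to each $a'\ne a$, and set $\mu_d=q_{a'}\xi_1^d$ and $\mu_{d'}=q_{a'}\xi_2^{d'}$. Let the other moments vanish.

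Orders $0$ and $1$ of (11) show that the $a$th entry of $\dot{\mathbf q}_j$ is constant and that $\dot\tau_j$ is linear in $\boldsymbol\xi_j$. After subtracting a solution of the form (12), both vanish.

Orders $2$ to $p+2$ now give forms $F_i\in A_{i+1}$ and $F_0\in A_{p+2}$ such that, on the cluster,

$$\dot\xi_i=\frac{F_i}{\xi_i^{\,i}},\qquad\sum_{i=1}^p\frac{F_i}{\xi_i^{\,i}}=\frac{F_0}{\sigma^{p+1}}.$$

With denominators cleared, the second equation has degree $1+\binom{p+2}2\le b$, so it holds identically. Only its $i$th term can have a pole along $\xi_i=0$. That term is therefore a polynomial, and $\dot\xi_i$ is linear.

Finally, the pair assigned to $a'$ gives $\dot q_{a'}=F/\xi_1^d=F'/\xi_2^{d'}$ on the cluster, with $F\in A_d$ and $F'\in A_{d'}$. Since $d+d'\le b$, the equation $F\xi_2^{d'}=F'\xi_1^d$ holds identically. Thus $\dot q_{a'}$ is constant, which proves the claim. For generic $\mu$ it holds in all clusters at once.

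Subtract a tangent vector to the orbit so that all $\mathbf c_a$, $\mathbf K_1$ and $\mathbf w_1$ vanish. If $r=1$, nothing remains. Otherwise, for each $a\ge2$, use $p$ reserved frames with $\mathbf q_j=\mathbf e_1+\mathbf e_a$ and linearly independent directions. For such a frame, (11) becomes

$$\mu_d(\dot{\mathbf q}_j,\cdot)+\dot{\boldsymbol\xi}_j\cdot\nabla\mu_{d,1}+d\,\dot\tau_j\,\mu_{d-1,1}+(\dot{\boldsymbol\xi}_j-\mathbf K_a\boldsymbol\xi_j)\cdot\nabla\mu_{d,a}+d(\dot\tau_j-\mathbf w_a\cdot\boldsymbol\xi_j)\mu_{d-1,a}=0,$$

with all forms evaluated at $\boldsymbol\xi_j$. This is a linear relation among $r+2p+2$ vectors indexed by $d=0,\dots,b$.

These vectors are independent for generic $\mu$. To see this, change coordinates so that $\boldsymbol\xi_j=(1,0,\dots,0)$. Let component $1$ have as its only nonzero moments

$$\xi_1^s,\qquad \xi_1^{s+1},\qquad \xi_1^{s+i}\xi_i\quad(2\le i\le p),$$

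with $s=0$. Its vectors $(\mu_{d,1})_d$, $(\partial_1\mu_{d,1})_d$ and $(d\mu_{d-1,1})_d$ are

$$\mathbf e_s+\mathbf e_{s+1},\qquad s\mathbf e_s+(s+1)\mathbf e_{s+1},\qquad(s+1)\mathbf e_{s+1}+(s+2)\mathbf e_{s+2}.$$

Its other partial derivatives give $\mathbf e_{s+3},\dots,\mathbf e_{s+p+1}$. These $p+2$ vectors are independent. Treat component $a$ in the same way with $s=p+2$. Give each remaining component a single moment $\xi_1^d$ at its own index $d\ge2p+4$. This uses $r+2p+2\le b+1$ indices and proves independence.

Hence the variations of the reserved frames vanish, and so do all $\mathbf K_a$ and $\mathbf w_a$. It follows that $\dot\mu=0$. The differential thus has rank at least $P-\dim\Gamma$.

*Part 2: finitely many competitors.* Suppose $\mathbf Q$ or $[\boldsymbol\xi_1\cdots\boldsymbol\xi_N]$ lacks full row rank. After applying an element of $\Gamma$, one of their rows is zero. Such parameters have an image of dimension at most $P-N$, which is less than $P-\dim\Gamma$ by (10).

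By (F1), the fiber of $\Psi$ through a generic $\vartheta$ avoids these parameters and has dimension at most $\dim\Gamma$. The group acts freely on this fiber. Each orbit is therefore a dense open subset of one irreducible component. So the fiber is a finite union of orbits. This holds for almost every $\vartheta$ with real poses, since a nonzero polynomial cannot vanish on a set of positive measure among them.

*Part 3: two more moments exclude the other orbits.* Fix such a $\vartheta$. By (10) and the hypothesis on $N$, we may assume that all $\mathbf q_j\neq0$ and that the frames resolve $(1,b+3)$ and $(2,1)$. Put $\mathcal W_d=[\mathcal F_{1,d}]$. As $(\mu_{b+1},\mu_{b+2})$ varies, $(\mathbf y_{b+1},\mathbf y_{b+2})$ fills an affine space $\mathcal L(\vartheta)$. It depends only on the orbit of $\vartheta$, and its linear part is

$$\{(\mathbf x,\ \mathbf x'+(b+2)\boldsymbol\tau\mathbf x):\ \mathbf x\in\mathcal W_{b+1},\ \mathbf x'\in\mathcal W_{b+2}\}.$$

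Let $\vartheta'$ lie in the same fiber, and suppose $\mathcal L(\vartheta)\subseteq\mathcal L(\vartheta')$. Then $\mathcal W_d\subseteq\mathcal W'_d$ for $d=b+1,b+2$. Equality holds because $\dim\mathcal W'_d\le rn_d=\dim\mathcal W_d$. Comparing the linear parts again gives

$$(\boldsymbol\tau'-\boldsymbol\tau)\mathcal W_{b+1}\subseteq\mathcal W_{b+2}.$$

Each coordinate of $\boldsymbol\xi'$ also multiplies $\mathcal W_{b+1}$ into $\mathcal W_{b+2}$. Lemma A.1, with $k=1$ and $g=b+1$, gives $\boldsymbol\xi'_j=\mathbf M\boldsymbol\xi_j$ and $\tau'_j=\tau_j+\mathbf v\cdot\boldsymbol\xi_j$. Here $\mathbf M$ is invertible by Part 2.

Each row of $\mathbf Q'$ now multiplies $[A_{b+1}]$ into $\mathcal W_{b+1}$. The second identity of the lemma gives $\mathbf Q'=\mathbf G\mathbf Q$, with $\mathbf G$ invertible. The frame parameters determine $\mu_0,\dots,\mu_b$ through (4), so $\vartheta'$ is in the orbit of $\vartheta$.

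Each of the finitely many other orbits can therefore match the data only when $(\mu_{b+1},\mu_{b+2})$ lies in a proper affine subspace. The set of parameters with an inequivalent complex solution is constructible, hence measurable, and Fubini's theorem shows that it is null. If both sets of poses are real, then $\mathbf M$ and $\mathbf v$ are real.

Finally, replace $(\boldsymbol\xi_j,\tau_j)$ by $(\lambda_j\boldsymbol\xi_j,\lambda_j\tau_j+s_j)$, with $\lambda_j>0$, in both the truth and a competitor. This preserves equality of the data, and it preserves equivalence. So the exceptional set does not depend on lengths or shifts. $\square$

### C. Proof of Theorem III.2

*Proof.* We first show that

$$\sum_{d\ge0}(N-rn_d)_+\le r(N-r)\qquad\text{for } r\le N\le rn_D. \tag{13}$$

The left side is convex in $N$, and both sides vanish at $N=r$. Write $(p-1)D=pr-e$ with $1\le e\le p-1$. Since $\sum_{d<D}n_d=Dn_D/p$, the left side at $N=rn_D$ equals $rn_D(r-e/p)$. So we need $en_D\ge pr$. This follows from $n_D\ge pr-e+1$ and $(e-1)(pr-e)\ge0$.

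Let $d_0\le D$ be the least integer with $rn_{d_0}\ge N$. Consider the real polynomial map from $\mu_0,\dots,\mu_{d_0-1}$ and the frame parameters to the moments $y_{dj}$, $d<d_0$. Near almost every point it has constant rank. By (13), its fiber there is a manifold of real dimension at least

$$(2r+p+1)N-2r(N-r)=2r^2+(p+1)N.$$

Since $N>p$, this exceeds the real dimension $2r^2+p^2+p$ of the group (5).

Near almost every point, the frames resolve $(1,d)$ for $d<d_0$, and $[\mathcal F_{1,d_0}]=\mathbb C^N$. By the first property, points of the fiber with equivalent frame parameters lie in one orbit. Hence the fiber contains a nearby point with inequivalent frame parameters $(\mathbf q'_j,\boldsymbol\xi'_j,\tau'_j)$.

It remains to match the entire projections. Choose smooth compactly supported images having the moments of this new point. In frame $j$, the true projection minus the new one is compactly supported and has vanishing moments below order $d_0$. It is therefore the $d_0$th derivative of a compactly supported function $w_j$.

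Let $W_j$ be the product of $w_j(\boldsymbol\xi'_j\cdot x+\tau'_j)$ and a smooth bump in the orthogonal directions, scaled so that its projection at the new $j$th pose is $w_j$. Choose $L^{(j)}\in\mathcal F_{1,d_0}$ equal to $1$ at the $j$th new frame and $0$ at the others. By (9), adding $\sum_jL^{(j)}_a(\partial)W_j$ to the $a$th image removes every discrepancy. $\square$

### D. Proof of Theorem III.3

*Proof.* We impose the following conditions, each of which holds outside a proper algebraic set.

- The conclusions of Lemma A.2 hold for $g$ and $g+1$.
- $\mu_0\ne0$, and for each $i$ the common zeros of $\mu_0$ and $\mu_1(\cdot,\mathbf e_i)$ in $X$ form an empty set or have codimension at least two.
- The coefficients of the monomials $\xi^\alpha$ in $\mu_0,\dots,\mu_g$ span $S_1$.

Since $N\ge N_0$, almost all frames resolve $(k,g+2)$ and $(2k,3)$ and have $y_{0j}\ne0$.

*Items 1 and 2.* By shift invariance, an invariant $I$ evaluates on the data to $[I(\mu)]$. Lemma A.2(i) gives $\mathcal R_{k,w}=[\mathcal F_{k,w}]$ for $w=g,g+1$. Lemma A.1 then gives $\mathcal D=[A_1]$. So $\hat{\boldsymbol\xi}_j=\mathbf M\boldsymbol\xi_j$ with $\mathbf M$ real and invertible. Next, Lemma A.2(ii) and Lemma A.1 give $\mathcal T=[T]$.

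*Item 3.* The polynomials $J_2=y_0y_2-y_1^2$ and $J_3=y_0^2y_3-3y_0y_1y_2+2y_1^3$ are shift invariant. They satisfy

$$J_3(\mu)+2\mu_1J_2(\mu)=\mu_0h_0,\qquad h_0=\mu_0\mu_3-\mu_1\mu_2.$$

Thus (8) has a solution. Write any solution as $\mathbf m=[m]$ and $\mathbf h=[h]$, with $m\in T\otimes A_1$ and $h\in T^2\otimes A_3$. The form

$$\mu_0^{k-1}\big(J_3(\mu)+2mJ_2(\mu)-\mu_0h\big)$$

lies in $\mathcal F_{k+2,3}$ and vanishes on all frames, so it is zero. Subtracting the previous identity gives

$$\frac{m-\mu_1}{\mu_0}=\frac{(m-\mu_1)\mu_2-(h-h_0)/2}{\mu_1^2}.$$

Set $\xi=\mathbf e_i$. The left side is a rational function on $X$. By the two expressions, it is regular wherever $\mu_0\ne0$ or $\mu_1(\cdot,\mathbf e_i)\ne0$. By (F2) it is a constant $v_i$. Linearity in $\xi$ gives $m=\mu_1+\mu_0\,\mathbf v\cdot\xi$. Since $y_{1j}=\mu_1(\mathbf q_j,\boldsymbol\xi_j)+\tau_jy_{0j}$, we obtain

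$$\hat\tau_j=\tau_j-(\mathrm{Re}\,\mathbf v)\cdot\boldsymbol\xi_j.$$

*Item 4.* Change spatial coordinates so that the estimated poses are the true ones. This acts invertibly on the moments of order at most $g$, so their coefficients still span $S_1$. Now $\mathbf z_d=[\mu_d]$, and the coefficients of $\mu_d$ solve the system in item 4. The solution is unique, because the difference of two solutions, multiplied by $\mu_0^{k-1}$, is an element of $\mathcal F_{k,d}$ that vanishes on all frames. Hence the $\mathbf c_\alpha$ span $[S_1]$, the row space of $\mathbf Q$.

For fixed $p$, expanding (6) to order $g+1$ takes $g^{O(1)}$ operations per frame, and $g\le N$. Everything else consists of entrywise operations and Gaussian elimination on systems of size $N^{O(1)}$. $\square$

### E. Proof of Theorem IV.1

*Proof.* If $N<rn_B$, some nonzero $L\in\mathcal F_{1,B}$ vanishes on all frames. Let $W$ be a smooth bump with integral one. By (9), adding $L_a(\partial)W$ to $u_a$ leaves the data unchanged. Integration by parts shows that it adds $(-1)^BB!\,L$ to $\mu_B$. This proves (a).

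For (b) and (c), Theorems III.1 and III.3 respectively give the frame parameters up to equivalence. Fix a representative. The triangular relations (4) then determine $[\mu_d]$ for every $d$. If $N\ge rn_B$, almost all frames resolve $(1,B)$. Each $\mu_d$ with $d\le B$ is therefore the unique solution of a linear system with $N$ equations and at most $N$ unknowns. $\square$
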